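# Controllability of the linearized Turing model on rectilinear regions via diagonal billiards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal number of control nodes of the linearized Turing model is known on rectangular and cylindrical grids, where the Laplacian eigenvectors are explicit. We study the problem on an arbitrary connected union of $N$ lattice squares with $k$ corners. We prove that the minimal number of control nodes of the Laplacian dynamics lies between $\beta$ and $\beta+Ck(N\log^2 2N)^{1/3}$, where $\beta$ is the number of closed diagonal billiard orbits of the region and $C$ is an absolute constant. For almost all reaction and diffusion coefficients, this minimal number is also that of scalar inputs for the linearized Turing model. The main step is a unique continuation theorem: an eigenvector with eigenvalue other than $4$ cannot vanish on short strips at all the corners. When each square of a fixed shape is divided into $m\times n$ cells and $\gcd(m,n)$ exceeds a shape-dependent multiple of $(mn\log^2 2mn)^{1/3}$, the minimal number is exactly the multiplicity of the eigenvalue $4$. It then differs from an explicit multiple of $\gcd(m,n)$ by a bounded amount.

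## 1 Introduction

Turing (1952) showed that two reacting and diffusing chemicals can turn a uniform tissue into a patterned one. Li et al. (2023) asked how many sites must be actuated if patterns are instead to be imposed from outside. They linearized the model, discretized the tissue, and reduced the question to the controllability of the graph Laplacian. For an $m\times n$ rectangle they found that the minimal number of control nodes is $\gcd(m,n)-1$, as soon as the greatest common divisor is at least $4$. The model itself is posed on a general planar region. It is therefore natural to ask what takes the place of the greatest common divisor when the region is L-shaped, branched or has holes.

Controllability of Laplacian dynamics has been studied since Tanner (2004) and Rahmani et al. (2009). The largest eigenvalue multiplicity is a lower bound for the number of inputs (Yuan et al., 2013), but finding a smallest set of actuated states is NP-hard for general linear systems (Olshevsky, 2014). Sharp results exist for paths and cycles (Parlangeli and Notarstefano, 2012), grids (Notarstefano and Parlangeli, 2013; Li et al., 2023) and cographs (Mousavi et al., 2021). All of them use explicit eigenvectors, which are not available even for an L-shaped region. Zero forcing (Monshizadeh et al., 2014) does apply to every region and shows that the cells along its lower boundary suffice. For a fixed shape with $N$ cells, this gives a bound of order $\sqrt N$. To our knowledge, no bound of smaller order was known for general shapes, either for the number of control nodes or for the eigenvalue multiplicities.

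One source of multiple eigenvalues is familiar. A function that alternates in sign along a lattice diagonal is an eigenfunction with eigenvalue $4$, and it is a standard counterexample to discrete unique continuation (Zuazua, 2005). Such states appear in physics as lattice scars (Fernández-Hurtado et al., 2014). Diagonal billiard paths are also known to describe kernels of graph matrices modulo $2$ (Shank, 1975; Barkley and Liu, 2021; Hemmer, 2026). The difficulty in the control problem is to handle all the other eigenvalues, and to do so with a single set of nodes.

In this paper we show that diagonal billiards determine the minimal number of control nodes up to an explicit error. Write
$$\Theta(N)=\big(N\log^2 (2N)\big)^{1/3}.$$
For a connected union of $N$ lattice squares with $k$ corners, our contributions are as follows.

1. No eigenvector with eigenvalue other than $4$ vanishes on two rows of $O(\Theta(N))$ cells at every corner. Hence all these eigenvalues have multiplicity $O(k\Theta(N))$ (Theorem 1).
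2. The minimal number of control nodes is $\beta+O(k\Theta(N))$, where $\beta$ is the number of closed diagonal billiard orbits. The corner cells just described, together with one cell for each closed orbit, form a control node set (Theorem 2).
3. Suppose that each square of a fixed shape is divided into $m\times n$ cells. Then the minimal number is $b\gcd(m,n)+O(\Theta(mn))$ for an explicit positive integer $b$, bounded in terms of the shape. If $\gcd(m,n)$ is at least a shape-dependent multiple of $\Theta(mn)$, the minimal number equals the largest eigenvalue multiplicity exactly (Theorem 3).

For the continuous Laplacian on a polygon, Hassell et al. (2009) proved that every fixed neighbourhood of the vertices carries a fixed part of the mass of each eigenfunction. Their proof uses the fact that trajectories avoiding the vertices lie in periodic cylinders (Galperin et al., 1995). We borrow this geometric idea. Our setting is discrete, the neighbourhoods are much smaller than the region, and we count dimensions instead of estimating mass. For Theorem 3 we also adapt an argument of Buhovsky et al. (2022) on the zeros of discrete harmonic functions.

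Section 2 introduces the regions, their billiards and the control problem. Section 3 proves the unique continuation theorem. Section 4 applies it to the minimal number of control nodes.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

The letter $C$ denotes positive absolute constants, which may change from line to line.

**Regions.** A *cell* is a unit square with integer vertices. Two cells are adjacent if they share a side. A *region* $\Omega$ is a nonempty finite set of cells whose adjacency graph is connected. We write $N=|\Omega|$, and $L$ is the Laplacian matrix of this graph. The indicator vector of a cell $c$ is $e_c$.

A side of a cell of $\Omega$ is a *wall* if it is not shared with another cell of $\Omega$. The *reflected neighbour* of $c$ across a side is the adjacent cell, or $c$ itself if the side is a wall. Thus
$$((4I-L)f)(c)=\text{the sum of } f \text{ over the four reflected neighbours of } c. \tag{1}$$

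The cells of $\Omega$ that contain a given lattice point split into connected components, which we call *fans*. A fan of one or three cells is a *corner*. The number of corners is $k$.

**Billiards.** Each cell has two diagonals, and each end of a diagonal belongs to a fan. In a fan of four cells, join the ends of collinear diagonals. In a fan of two cells, join the two ends, which is reflection at a wall. At a corner, join nothing. The $2N$ diagonals then form *closed orbits* and *arcs*, each arc ending at corners. Let $\beta(\Omega)$ be the number of closed orbits. An $m\times n$ rectangle has $\gcd(m,n)-1$ of them.

**Unfolding.** We use the standard unfolding of a billiard table (Zemlyakov and Katok, 1975). Let $\Sigma=\Omega\times\{\pm1\}^2$, and define a permutation $X$ of $\Sigma$ by
$$X(c,\sigma_1,\sigma_2)=\begin{cases}(c+(\sigma_1,0),\sigma_1,\sigma_2),&\text{if } c+(\sigma_1,0)\in\Omega,\\ (c,-\sigma_1,\sigma_2),&\text{otherwise.}\end{cases}$$
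Define $Y$ in the same way in the vertical direction. Together, $X$ and $Y$ act transitively on $\Sigma$. By (1), if $Lf=\lambda f$, then the lift $f(c,\sigma_1,\sigma_2)=f(c)$ solves
$$f(Xp)+f(X^{-1}p)+f(Yp)+f(Y^{-1}p)=Ef(p),\qquad p\in\Sigma, \tag{2}$$
with $E=4-\lambda$.

Take a unit square for each $p\in\Sigma$. Glue its right side to the left side of $Xp$ and its top to the bottom of $Yp$. This gives a compact connected translation surface $M$, and we identify $\Sigma$ with the centres of its squares. Let $Z$ be the nonempty set of vertices of $M$ that lie over corners of $\Omega$. Every other vertex has total angle $2\pi$. Let $\Sigma_0$ be the set of squares touching $Z$. For $i,j\in\{\pm1\}$ and $p\in\Sigma$,
$$X^iY^jp=Y^jX^ip,\quad\text{or both of these squares lie in }\Sigma_0. \tag{3}$$

Let $\delta(p)$ be the distance in $M$ from $p$ to $Z$. We write $p+w$ for the endpoint of the straight segment from $p$ with displacement $w\in\mathbf R^2$, when this segment avoids $Z$.

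Suppose that $\delta\ge r$ along this segment. Then there is a unique map $\Phi$ from the open $r$-neighbourhood of $[0,w]$ in $\mathbf R^2$ to $M\setminus Z$ that is locally a translation and satisfies $\Phi(0)=p$. We call it a *developing map*. It is $1$-Lipschitz but need not be injective. Two local translations on a connected open set that agree at one point agree everywhere.

If $p\in\Sigma$, then $\Phi$ sends points of $\mathbf Z^2$ into $\Sigma$. If moreover $f$ solves (2), then $\tilde f=f\circ\Phi$ satisfies
$$\sum_{\eta\in\{(\pm1,0),(0,\pm1)\}}\tilde f(z+\eta)=E\tilde f(z) \tag{4}$$
whenever $z$ and its four neighbours lie in the domain of $\Phi$.

### 2.2 Problem formulation

For $S\subset\Omega$, let $B_S$ be the matrix with columns $e_c$, $c\in S$. The controlled linearized Turing model on $\Omega$ is
$$\begin{aligned}\dot z_1&=-\nu_1Lz_1+a_{11}z_1+a_{12}z_2+B_{S'}u_1,\\ \dot z_2&=-\nu_2Lz_2+a_{21}z_1+a_{22}z_2+B_{S''}u_2.\end{aligned} \tag{5}$$
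Here $z_1,z_2\in\mathbf R^N$ are the concentrations, $\nu_1,\nu_2>0$ and $a_{ij}\in\mathbf R$. The sets $S'$ and $S''$ consist of the cells at which the two chemicals are actuated.

**Lemma 1** (Li et al., 2023, Propositions 1 and 2). *If $S'=S''$, then (5) is controllable if and only if $(L,B_{S'})$ is controllable. For each graph there is also a Lebesgue null set of parameters $(\nu_i,a_{ij})$ outside which, for all $S'$ and $S''$, system (5) is controllable if and only if $(L,B_{S'\cup S''})$ is controllable.*

We therefore study
$$\varphi(\Omega)=\min\{|S| : (L,B_S)\text{ is controllable}\}.$$
There are countably many regions. So for almost all parameters, and for all regions at once, $\varphi(\Omega)$ is the minimal number of scalar inputs in (5). For every parameter value, it is the minimal number of cells when both chemicals are actuated at each chosen cell.

By the PBH criterion, $(L,B_S)$ is controllable if and only if no eigenvector of $L$ vanishes on $S$. Let $\psi(\Omega)$ be the largest eigenvalue multiplicity of $L$, and let $\mu(\Omega)=\dim\ker(L-4I)$. Then
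$$\mu(\Omega)\le\psi(\Omega)\le\varphi(\Omega). \tag{6}$$

## 3 Unique continuation from the corners

For an integer $s\ge0$, put
$$\Sigma_s=\bigcup_{|a|\le s}X^a\Sigma_0 .$$
Let $V_s=V_s(E)$ be the space of complex solutions of (2) that vanish on $\Sigma_s$. We show that $\dim V_s$ decreases strictly until it reaches zero, and that it is at most of order $Ns^{-2}\log^2s$ for suitable $E$. The two facts together force $V_s=0$ when $s$ is a large multiple of $\Theta(N)$.

### 3.1 Shifts, frequencies and closed trajectories

**Lemma 2.** *For every $E$, the following hold.*

*(i) For an integer $r\ge1$, each $f\in V_{2r}$ vanishes at every $p\in\Sigma$ with $\delta(p)\le r$.*

*(ii) If $V_s\ne0$, then $\dim V_{s+1}<\dim V_s$.*

**Proof.** We first show that, for $f\in V_{s+1}$, the four functions $f\circ X^{\pm1}$ and $f\circ Y^{\pm1}$ belong to $V_s$. They solve (2), because $f$ vanishes on $\Sigma_0$ and (3) holds. Clearly $f\circ X^{\pm1}$ vanishes on $\Sigma_s$.

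Now let $p=X^aq$ with $q\in\Sigma_0$ and $|a|\le s$. Choose $j=1$ if an upper vertex of $q$ lies in $Z$, and $j=-1$ otherwise. Then $Y^jq\in\Sigma_0$. Induction on $|a|$, using (3), gives $Y^jX^aq\in\Sigma_{|a|}$. Hence $f$ vanishes at $p$, at $X^{\pm1}p$ and at $Y^jp$. By (2), it also vanishes at $Y^{-j}p$. So $f\circ Y^{\pm1}\in V_s$.

By iteration, each $f\in V_{2r}$ vanishes at every square that can be reached from $\Sigma_0$ in at most $2r$ horizontal or vertical steps. A straight segment of length at most $r$ from $Z$ to the centre of a square requires at most $2r$ such steps. This proves (i).

If $V_{s+1}=V_s$, this space is invariant under composition with the transitive group generated by $X$ and $Y$. All its elements vanish on $\Sigma_0$, so they vanish everywhere. This proves (ii). ∎

For $\xi\in\mathbf T^2=(\mathbf R/2\pi\mathbf Z)^2$, define the symbol and the velocity by
$$h(\xi)=2\cos\xi_1+2\cos\xi_2,\qquad v(\xi)=-\nabla h(\xi)=(2\sin\xi_1,2\sin\xi_2).$$
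We give $\mathbf T^2$ its normalized measure. The set
$$J=\{E\in[-4,4] : |E|(16-E^2)\ge1\}$$
is a compact subset of $(-4,0)\cup(0,4)$.

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $E\in J$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) If $|h(\xi)-E|\le\varepsilon$, then $C^{-1}\le|v(\xi)|\le3$.*

*(ii) For every interval $I$ of directions, the set $\{\xi : |h(\xi)-E|\le\varepsilon,\ \arg v(\xi)\in I\}$ has measure at most $C\varepsilon|I|$.*

*(iii) The function $h$ is not identically equal to $E$ on any line.*

**Proof.** The velocity vanishes only where $h\in\{0,\pm4\}$, so (i) follows by compactness.

Put $x_j=\cos\xi_j$. The Jacobian determinant of $\xi\mapsto(h,\arg v)$ has absolute value
$$\frac{8|x_1+x_2|(1-x_1x_2)}{|v|^2}\ge\frac{|h|}{2},$$
since $|v|^2=4(2-x_1^2-x_2^2)\le8(1-x_1x_2)$. If $h\neq0$ and $\theta=\arg v$ are given, then
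$$x_1+x_2=h/2,\qquad (1-x_1^2)\sin^2\theta=(1-x_2^2)\cos^2\theta.$$
These give a nontrivial equation of degree at most two for $x_1$. So the map is at most eight-to-one, and a change of variables proves (ii).

If $h=E$ on a line, then $v$ is normal to that line. Both $h$ and $\arg v$ are then constant on it, which contradicts the Jacobian bound. ∎

Fix $\rho\ge2$. For $p\in\Sigma$, let $\Lambda_p$ be the set of nonzero $w\in\mathbf Z^2$ such that $p+w=p$ and $\delta\ge2\rho$ along the corresponding closed trajectory.

**Lemma 4.** *(i) Suppose that $\Lambda_p$ contains a vector of length at most $\rho$. Let $E\in J$, and let $f$ be a solution of (2) that vanishes wherever $\delta\le2\rho$. Then $f(p+z)=0$ for all $z\in\mathbf Z^2$ with $|z|\le\rho$.*

*(ii) If $\Lambda_p$ contains no such vector, then*
$$\sum_{w\in\Lambda_p,\ |w|\le4\rho^2}\frac{\rho}{|w|}\le C\log^2\rho .$$

**Proof.** Let $w\in\Lambda_p$. Extend the developing map $\Phi$, with $\Phi(0)=p$, to the widest open strip parallel to $w$ on which it is a local translation into $M\setminus Z$. It has period $w$. The strip has finite width because $\delta$ is bounded, and $\Phi$ extends continuously to the two boundary lines.

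By maximality, each boundary line contains a point mapped to $Z$. By periodicity, every closed segment of length $|w|$ on that line contains such a point. Both boundary lines are at distance at least $2\rho$ from $\mathbf Rw$.

(i) Take $|w|\le\rho$. Points of the strip within distance $2$ of its boundary have $\delta\circ\Phi\le\rho+2\le 2\rho$, so $\tilde f=f\circ\Phi$ vanishes there. Extended by zero, $\tilde f$ solves (4) on all of $\mathbf Z^2$, and it is finitely supported on $\mathbf Z^2/\mathbf Zw$.

Its Fourier transform $\hat f$ is defined on the lines $\xi\cdot w\in2\pi\mathbf Z$. It is real analytic on each of them and satisfies $(h-E)\hat f=0$. By Lemma 3(iii), $\hat f=0$. Hence $\tilde f=0$, which proves (i).

(ii) Let $w'\in\Lambda_p$ be another vector, and suppose that the lines $\mathbf Rw$ and $\mathbf Rw'$ meet at an angle $\alpha\in(0,\pi/2]$. We claim that
$$|w|\sin\alpha\ge2\rho. \tag{7}$$
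The line $\mathbf Rw'$ meets a boundary line of the strip at a point $y$. Choose a point $\zeta$ on this boundary line with
$$\Phi(\zeta)\in Z,\qquad |\zeta-y|\le|w|,\qquad (\zeta-y)\cdot y\le0 .$$
The orthogonal projection $\zeta'$ of $\zeta$ onto $\mathbf Rw'$ lies on the ray from $y$ through $0$, and $|\zeta-\zeta'|\le|w|\sin\alpha$.

If (7) fails, then $\zeta'$ is within distance less than $2\rho$ of the boundary line, so it lies between $y$ and $0$. Then $\Phi(\zeta')$ is a point of the closed trajectory of $w'$ at which $\delta<2\rho$. This contradiction proves (7).

Call an element of $\Lambda_p$ *primitive* if it describes the first return to $p$ in its direction. Every element of $\Lambda_p$ is a positive integer multiple of a primitive one. By (7), for $\ell\ge\rho$ there are at most $C\ell/\rho$ primitive elements of length at most $\ell$. Summing over dyadic ranges of lengths between $\rho$ and $4\rho^2$, the primitive elements contribute at most $C\log\rho$. Their multiples increase the sum by a factor of at most $\sum_{j\le4\rho}1/j\le C\log\rho$. ∎

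### 3.2 The dimension bound

**Proposition 1.** *There is an absolute constant $\rho_0$ such that, for every $E\in J$ and every integer $\rho\ge\rho_0$,*
$$\dim V_{20\rho}(E)\le C\,\frac{N\log^2\rho}{\rho^2}.$$

**Proof.** Put $V=V_{20\rho}(E)$, with the norm of $\ell^2(\Sigma)$. By Lemma 2(i), the elements of $V$ vanish wherever $\delta\le10\rho$.

Fix a smooth real function $g_0$ on $\mathbf R^2$, supported in $|z|\le1/2$, with $g_0(0)\neq0$. Let $g$ be the positive multiple of $g_0(\cdot/\rho)$ for which $\sum_{z\in\mathbf Z^2}g(z)^2=1$. For large $\rho$,
$$|\nabla^jg|\le C\rho^{-1-j},\qquad j=0,1,2. \tag{8}$$

*Step 1: localization in frequency.* Let $\Sigma^*=\{p\in\Sigma : \delta(p)>4\rho\}$. For $f\in V$, $p\in\Sigma^*$ and a function $\chi$ supported in $|z|\le\rho$, put
$$F_\chi f(p,\xi)=\sum_{z\in\mathbf Z^2}\chi(z)e^{i\xi\cdot z}f(p+z).$$
For $|z|\le\rho$, the map $p\mapsto p+z$ is injective on $\Sigma^*$, and its image contains the support of $f$. Parseval's identity therefore gives
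$$\sum_{p\in\Sigma^*}\int_{\mathbf T^2}|F_\chi f|^2\,d\xi=\|\chi\|_{\ell^2(\mathbf Z^2)}^2\|f\|^2. \tag{9}$$

Let $y\in\mathbf R^2$, and let $\tilde f$ satisfy (4) on the support of $g(\cdot-y)$. Multiply (4) by $e^{i\xi\cdot z}g(z-y)$ and sum by parts. This gives
$$\sum_ze^{i\xi\cdot z}\tilde f(z)\Big[(h(\xi)-E)g(z-y)+\sum_\eta e^{i\xi\cdot\eta}\big(g(z-y+\eta)-g(z-y)\big)\Big]=0, \tag{10}$$
where $\eta$ runs over the four unit vectors.

Take $y=0$ and $\tilde f(z)=f(p+z)$. By (8), each function $g(\cdot+\eta)-g$ has $\ell^2$ norm at most $C/\rho$. So (9) and (10) yield
$$\sum_{p\in\Sigma^*}\int_{\mathbf T^2}(h-E)^2|F_gf|^2\,d\xi\le C\rho^{-2}\|f\|^2 .$$
Hence there is an absolute constant $K$ such that the set $\Xi=\{\xi : |h(\xi)-E|\le K/\rho\}$ satisfies
$$\|f\|^2\le2\sum_{p\in\Sigma^*}\int_\Xi|F_gf|^2\,d\xi. \tag{11}$$
We take $\rho_0\ge K/\varepsilon_0$, so that Lemma 3 applies on $\Xi$.

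Let $Q(p,\xi)$ be the squared norm of the linear functional $f\mapsto F_gf(p,\xi)$ on $V$. Summing (11) over an orthonormal basis of $V$, we obtain
$$\dim V\le2\sum_{p\in\Sigma^*}\int_\Xi Q(p,\xi)\,d\xi. \tag{12}$$

*Step 2: propagation along a trajectory.* Fix $p\in\Sigma^*$, $\xi\in\Xi$ and $f\in V$. Write $v=v(\xi)$ and $\omega=h(\xi)-E$. Let $\tau$ be the largest number in $[0,\rho^2]$ such that $\delta(p+tv)\ge4\rho$ for $0\le t\le\tau$.

Let $\Phi$ be the developing map on the open $4\rho$-neighbourhood $\mathcal U$ of $[0,\tau v]$, and put $\tilde f=f\circ\Phi$. For $0\le t\le\tau$, define
$$A(t)=\sum_ze^{i\xi\cdot z}g(z-tv)\tilde f(z),\qquad a(t)=\Big(\sum_{|z-tv|\le\rho}|\tilde f(z)|^2\Big)^{1/2}.$$
Then $A(0)=F_gf(p,\xi)$ and $|A(t)|\le Ca(t)$.

By Taylor's formula and (8), the sum over $\eta$ in (10) equals $iv\cdot\nabla g(z-y)+O(\rho^{-3})$. It vanishes for $|z-y|>\rho$. Taking $y=tv$ and using the Cauchy–Schwarz inequality, we get
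$$|\omega A(t)-iA'(t)|\le C\rho^{-2}a(t).$$
The left side is the modulus of the derivative of $e^{i\omega t}A(t)$. Thus, for every $t\in[0,\tau]$,
$$|A(0)|\le Ca(t)+C\rho^{-2}\int_0^\tau a(s)\,ds .$$

If $\tau<\rho^2$, then $\delta(p+\tau v)=4\rho$, so $a(\tau)=0$ and we take $t=\tau$. If $\tau=\rho^2$, we average over $t$. In both cases,
$$|A(0)|\le C\rho^{-2}\int_0^\tau a(s)\,ds .$$

Let $\mathcal K$ be the set of points of $\mathbf Z^2$ within distance $\rho$ of $[0,\tau v]$. By Lemma 3(i), each of them contributes to $a(s)$ for a time of at most $C\rho$. Therefore
$$|F_gf(p,\xi)|^2\le\frac{C}{\rho^2}\int_0^\tau a(s)^2\,ds\le\frac C\rho\sum_{z\in\mathcal K}|f(\Phi(z))|^2. \tag{13}$$

*Step 3: overlaps.* Suppose that distinct points $z_0,\dots,z_r\in\mathcal K$ have the same image under $\Phi$. Write $z_j=t_jv+y_j$ with $t_j\in[0,\tau]$ and $|y_j|\le\rho$, and number the points so that $t_0$ is smallest.

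For $j\ge1$, the vector $w_j=z_j-z_0$ lies within $2\rho$ of $[0,\tau v]$. The local translations $\Phi$ and $\Phi(\cdot+w_j)$ are defined on the convex set $\mathcal U\cap(\mathcal U-w_j)$, which contains $z_0$ and $0$. They agree at $z_0$, so they agree at $0$. That is, $\Phi(w_j)=p$.

The whole segment $[0,w_j]$ lies within $2\rho$ of $[0,\tau v]$, so $\delta\ge2\rho$ on its image. Hence $w_j\in\Lambda_p$, and $|w_j|\le3\rho^2+2\rho\le4\rho^2$. Now (13) gives
$$Q(p,\xi)\le\frac C\rho\Big(1+\#\big\{w\in\Lambda_p : |w|\le4\rho^2,\ \operatorname{dist}(w,\mathbf R_+v(\xi))\le2\rho\big\}\Big). \tag{14}$$

*Step 4: integration.* If $\Lambda_p$ contains a vector of length at most $\rho$, then $Q(p,\cdot)=0$ by Lemma 4(i).

Suppose that it does not. For a given $w$, the distance condition in (14) confines $\arg v(\xi)$ to an interval of length at most $C\rho/|w|$. Lemmas 3(ii) and 4(ii) then give
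$$\int_\Xi Q(p,\xi)\,d\xi\le\frac C{\rho^2}\Big(1+\sum_{w\in\Lambda_p,\ |w|\le4\rho^2}\frac\rho{|w|}\Big)\le\frac{C\log^2\rho}{\rho^2}.$$
Since $|\Sigma^*|\le4N$, the proposition follows from (12). ∎

Proposition 1 does not cover values of $E$ close to $0$ or $\pm4$. Galois conjugation removes this restriction.

For a positive integer $R$, place a rectangle of width $2R$ and height $2$ centred at each corner of $\Omega$. Let $S_R$ be the set of cells of $\Omega$ lying in these rectangles. Then $|S_R|\le4kR$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\Omega$ be any region and let $R=\lceil C_0\Theta(N)\rceil$. Then no eigenvector of $L$ with eigenvalue $\lambda\ne4$ vanishes on $S_R$. In particular, every eigenvalue other than $4$ has multiplicity at most $4kR$.*

**Proof.** The lift of an eigenvector that vanishes on $S_R$ belongs to $V_{R-1}(E)$, where $E=4-\lambda\ne0$. We show that this space is zero.

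If $E=\pm4$, the maximum principle shows that every solution of (2) has constant modulus. So $V_0(E)=0$.

Suppose that $E\notin\{0,\pm4\}$. The number $E$ is an eigenvalue of the integer matrix $4I-L$. Hence it is an algebraic integer, and all its conjugates lie in $[-4,4]$. The product of $E'(16-E'^2)$ over the conjugates $E'$ is a nonzero integer. Therefore some conjugate $E'$ lies in $J$.

The space $V_s(E)$ is the kernel of a matrix with entries in $\mathbf Z[E]$, and rank is preserved by field embeddings. Thus $\dim V_s(E)=\dim V_s(E')$ for every $s$, and we may assume that $E\in J$.

Take $\rho=\lceil\rho_0\rceil\lceil\Theta(N)\rceil$. Then $\log\rho\le C\log(2N)$, and Proposition 1 gives $\dim V_{20\rho}\le C\Theta(N)$. By Lemma 2(ii), $V_s=0$ for all $s\ge20\rho+C\Theta(N)$. This includes $s=R-1$ if $C_0$ is large enough. ∎

## 4 The minimal number of control nodes

### 4.1 Controllability on general regions

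It remains to treat the eigenvalue $4$. Let $\gamma$ be a closed orbit, and let $c_1,\dots,c_r$ be the cells that it crosses, in order. The number $r$ is even, since each diagonal changes the horizontal coordinate by $\pm1$. Put
$$f_\gamma=\sum_{j=1}^r(-1)^je_{c_j}.$$
The parity of $x+y$ is constant on the lattice points $(x,y)$ of an orbit. So no orbit contains both diagonals of a cell, and $f_\gamma=\pm1$ on every cell crossed by $\gamma$.

Call a fan of two cells a *floor* if the cells lie side by side above their common lattice point. Every closed orbit is reflected at a floor, for instance at its lowest point. For each closed orbit, choose a leftmost floor at which it is reflected, and select the right-hand cell of that floor. Let $T$ be the set of selected cells. Then $|T|\le\beta(\Omega)$.

**Lemma 5.** *The vectors $f_\gamma$ are linearly independent eigenvectors of $L$ with eigenvalue $4$. No eigenvector with eigenvalue $4$ vanishes both on $T$ and on all cells that belong to corners. Consequently,*
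$$\beta(\Omega)\le\mu(\Omega)\le\beta(\Omega)+3k.$$

**Proof.** For a vertex $x$ of a cell $c$, let $\pi(c,x)$ be the sum of the indicator vectors of the reflected neighbours of $c$ across the two sides meeting at $x$. If $x,x'$ are the ends of a diagonal of $c$, then (1) and the symmetry of $L$ give
$$(4I-L)e_c=\pi(c,x)+\pi(c,x'). \tag{15}$$
If an orbit or an arc passes from $c$ to $c'$ at $x$, then $\pi(c,x)=\pi(c',x)$. Indeed, in a fan of four cells both vectors are the sum of the indicators of the other two cells. In a fan of two cells both equal $e_c+e_{c'}$. So the sum $(4I-L)f_\gamma$ telescopes to zero.

Suppose that $\sum_\gamma t_\gamma f_\gamma=0$ with coefficients that are not all zero. Let $W$ be the set of cells crossed by an orbit with $t_\gamma\ne0$. Since the sum vanishes at each cell, both diagonals of a cell of $W$ lie on such orbits. In particular, no cell of $W$ belongs to a corner.

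On the other hand, $W$ contains a cell whose lower side is a wall. The fan at its lower right vertex is not a corner, so it is a floor. Reflection at this floor puts the next cell to the right in $W$, and the lower side of that cell is again a wall. This cannot continue forever. Hence the $f_\gamma$ are independent.

Now let $Lf=4f$, and suppose that $f$ vanishes on $T$ and on all corner cells. By (15), the number $\langle f,\pi(c,x)\rangle$ only changes sign from one lattice point of an orbit or arc to the next. It is zero on arcs, since at a corner it involves only cells of that corner.

Call a cell a *bottom cell* if its lower side is a wall. We show by induction from left to right that $f$ vanishes on bottom cells. Let $c$ be one of them. If its fan at the lower left vertex is a corner, then $f(c)=0$. Otherwise this fan is a floor $\{c',c\}$, and $f(c')=0$ by induction.

Consider the orbit or arc reflected at this floor. If it is an arc, then $f(c')+f(c)=0$. If it is closed, its chosen floor is no further to the right. The left cell of the chosen floor is a zero of $f$ by induction, and its right cell lies in $T$. So again $f(c')+f(c)=0$. In both cases $f(c)=0$.

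If $f\ne0$, take a lowest cell at which it is nonzero. This is not a bottom cell, and (1) at the cell below it gives a contradiction. Hence $f=0$. There are at most $3k$ corner cells, so $\mu\le\beta+3k$. ∎

**Theorem 2.** *Let $\Omega$ be any region with $N$ cells and $k$ corners, and let $R$ be as in Theorem 1. Then $(L,B_{S_R\cup T})$ is controllable, and*
$$\beta(\Omega)\le\psi(\Omega)\le\varphi(\Omega)\le\beta(\Omega)+Ck\big(N\log^2(2N)\big)^{1/3}.$$

**Proof.** The set $S_R$ contains all corner cells. By Theorem 1 and Lemma 5, no eigenvector vanishes on $S_R\cup T$. This set has at most $4kR+\beta(\Omega)$ elements. The lower bounds follow from Lemma 5 and (6). ∎

**Remark 1.** The error term must grow at least linearly in $k$. Take a row of $2j+1$ cells. Attach one cell above and one cell below each cell in an even position. Every fan is a corner, so $\beta=0$, and $k=8j+4$. The difference of the indicator vectors of each attached pair is an eigenvector with eigenvalue $1$. Hence $\varphi\ge j$.

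### 4.2 Controllability on refinements of a fixed shape

Fix a region $P$. Let $P_{m,n}$ be obtained by replacing each cell of $P$ with a *block* of $m$ columns and $n$ rows of cells. When $P$ is a single cell, this is the rectangle of Li et al. (2023). The region $P_{m,n}$ has $N=|P|mn$ cells and $k\le4|P|$ corners.

Put $d=\gcd(m,n)$. In $P_{m/d,n/d}$, consider the diagonal billiard trajectories through the midpoints of the sides of the cells. They avoid all lattice points and are closed. Let $b$ be their number.

These trajectories are the left-right cycles of the plane adjacency graph. By Shank's theorem (Shank, 1975; Godsil and Royle, 2001, Chapters 14 and 17), $b$ equals the nullity over $\mathbf F_2$ of the Laplacian of $P_{m/d,n/d}$. We use this fact only to compute examples.

**Lemma 6.** *We have $1\le b\le|P|$. The region $P_{m,n}$ has a family of $b(d-1)$ closed orbits, called regular, each with at most $2|P|mn/d$ diagonals. Exactly $2|P|mn/d$ diagonals lie on no regular orbit, and*
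$$b(d-1)\le\beta(P_{m,n})\le b(d-1)+2|P|.$$

**Proof.** Reflections in the lines $x\in m\mathbf Z$ and $y\in n\mathbf Z$ fold $P_{m,n}$ onto a single $m\times n$ rectangle. Away from the vertices of the blocks, they send billiard trajectories to billiard trajectories.

In the rectangle, the lines $x-y=j$ with real $0<j<d$ fold to a continuous family of distinct closed trajectories, none of which meets a corner. The integer values of $j$ give the $d-1$ closed orbits, each with $2mn/d$ diagonals. The remaining diagonals form two arcs, each with $mn/d$ diagonals.

The preimage of each closed trajectory is a covering of degree $|P|$. By continuity, its number of components does not depend on $j$. Taking $j=d/2$ and rescaling by $1/d$ shows that this number is $b$. The components for integer $j$ are the regular orbits. The two arcs have $2|P|$ lifts in total, and these form at most $2|P|$ further closed orbits. ∎

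The set in Theorem 2 generally has more than $\mu$ elements. To attain $\mu$ exactly we need freedom in the choice of nodes, and this comes from a lower bound on the supports of eigenvectors. The next lemma adapts the polynomial and covering argument of Buhovsky et al. (2022, Section 3). Let $D(z,r)$ be the closed $\ell^1$ ball in $\mathbf Z^2$.

**Lemma 7.** *Let $E\ne0$ and let $\ell\ge1$ be an integer. If $f$ satisfies (4) on $D(0,3\ell)$ and $f(0)\ne0$, then $f$ is nonzero at no fewer than $\ell^2/C$ points of $D(0,3\ell)$.*

**Proof.** For $z\in D(0,\ell)$, let $s=s(z)\le\ell$ be the $\ell^1$ distance from $z$ to the support of $f$. We claim that
$$|\operatorname{supp}f\cap D(z,2s)|\ge|D(z,2s)|/C. \tag{16}$$
This is clear for $s\le1$. Let $s\ge2$, and move the origin to $z$.

The function $f$ vanishes on $D(0,s-1)$ and is nonzero at some $(x,y)$ with $|x|+|y|=s$. We can arrange that $xy\ne0$. For example, if $f(s,0)\ne0$, then (4) at $(s-1,0)$ shows that one of $f(s-1,\pm1)$ is nonzero. By symmetry, assume that $x,y>0$.

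Work in the strip $|x-y|\le s-1$, and put $G_j(x)=(-1)^xf(x,s+j-x)$. Then $G_{-2}=G_{-1}=0$ in the strip. For $j\ge0$, equation (4) gives
$$G_j(x)-G_j(x+1)=EG_{j-1}(x)+G_{j-2}(x-1)-G_{j-2}(x).$$
Whenever the two points on the left lie in the strip, so do those on the right.

Thus $G_0$ is a nonzero constant. Since $E\ne0$, induction shows that $G_j$ agrees in the strip with a polynomial of degree exactly $j$, for $0\le j\le s-2$. Each of these lines has at least $s-1$ points in the strip, so $G_j$ has at least $s-1-j$ nonzero values. Summing over $j$ gives at least $s(s-1)/2$ points of the support in $D(z,2s)$. This proves (16).

By the Vitali covering lemma, there is a disjoint family of the balls $D(z,2s(z))$ whose triples cover $D(0,\ell)$. These balls lie in $D(0,3\ell)$. Summing (16) over the family proves the lemma. ∎

**Corollary 1.** *There is an absolute constant $c_0>0$ such that, for $m,n\ge20$, every eigenvector on $P_{m,n}$ with eigenvalue other than $4$ is nonzero on at least $c_0mn$ cells.*

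**Proof.** By symmetry, assume that $m\ge n$. Choose a maximal vertical stack of blocks on which the eigenvector $f$ is not identically zero. Its top and bottom consist of walls. Extend $f$ by repeated reflection across them to an infinite vertical strip of $m$ columns.

The extension satisfies (4), with $E\ne0$, outside the first and last columns. If it vanished on two adjacent columns, it would vanish on the whole strip.

Take $\lfloor m/n\rfloor$ disjoint groups of $n$ consecutive columns. In each group, choose a point of the support in one of two adjacent middle columns, and apply Lemma 7 there with $\ell=\lfloor n/20\rfloor$. The ball of radius $3\ell$ stays inside the group, and it folds back into the stack at most two-to-one. Each group therefore contains at least $n^2/C$ cells of the support. ∎

**Theorem 3.** *For every region $P$ there is a constant $C_P$ such that the following hold for all $m,n\ge1$, with $d=\gcd(m,n)$.*

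*(i) $|\varphi(P_{m,n})-bd|\le C_P\Theta(mn)$.*

*(ii) If $d\ge C_P\Theta(mn)$, then*
$$\varphi(P_{m,n})=\psi(P_{m,n})=\mu(P_{m,n}),\qquad |\varphi(P_{m,n})-bd|\le14|P|.$$

**Proof.** Part (i) follows from Theorem 2 and Lemma 6. Lemmas 5 and 6 also give $|\mu-bd|\le14|P|$. By (6), it remains to construct a control node set with $\mu$ elements under the hypothesis of (ii).

We build a set $S$ one cell at a time, starting from the empty set. Call a cell *free* if it is crossed by a regular orbit $\gamma$ that crosses no cell of $S$. In that case $f_\gamma$ vanishes on $S$ but not at the new cell. So, if we add only free cells, the evaluations at the cells of $S$ remain linearly independent on $\ker(L-4I)$.

At most $2|S|$ regular orbits cross $S$. By Lemma 6, the number of cells that are not free is at most
$$2|P|(2|S|+1)\,mn/d. \tag{17}$$

For each eigenvalue $\lambda\ne4$, let $r_\lambda(S)$ be the dimension of the subspace of its eigenspace that vanishes on $S$. Define
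$$\Psi(S)=\sum_{\lambda\ne4}\big(2^{r_\lambda(S)}-1\big).$$
Theorem 1 gives $\Psi(\emptyset)<N2^{4kR}$. Put
$$\kappa=\frac{c_0}{2|P|},\qquad t=\Big\lceil\frac2\kappa(\log N+4kR)\Big\rceil .$$
The number $t$ is at most $\Theta(mn)$ times a constant depending only on $P$. If $C_P$ is large enough, the hypothesis of (ii) therefore implies that $m,n\ge20$ and that (17) is at most $c_0mn/2$ whenever $|S|\le t$.

Suppose that $|S|<t$ and $\Psi(S)>0$. For each $\lambda$ with $r_\lambda(S)>0$, choose an eigenvector that vanishes on $S$. By Corollary 1, it is nonzero on at least $c_0mn/2$ free cells.

A uniformly chosen free cell thus lowers $r_\lambda$ with probability at least $\kappa$. When it does, the corresponding term of $\Psi$ is at least halved. Taking expectations, we find a free cell $c$ with
$$\Psi(S\cup\{c\})\le(1-\kappa/2)\Psi(S).$$
After at most $t$ steps, the nonnegative integer $\Psi(S)$ is less than $1$. At that point no eigenvector with $\lambda\ne4$ vanishes on $S$.

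The evaluations at all cells span the dual of $\ker(L-4I)$, and those at the cells of $S$ are independent. Enlarge $S$ until its evaluations form a basis of this dual space. The resulting set has exactly $\mu$ cells, and no eigenvector of $L$ vanishes on it. ∎

**Example 1.** For every fixed $P$ and all sufficiently large $n$, Theorem 3(ii) gives
$$\varphi(P_{n,n})=n\cdot\dim_{\mathbf F_2}\ker L_P+O(1),$$
where $L_P$ is the Laplacian of $P$. An L-shaped region made of three $n\times n$ blocks thus needs $n+O(1)$ control nodes. A square ring made of eight such blocks needs $2n+O(1)$.

If each block is given one more column, the greatest common divisor becomes $1$. By Theorem 3(i), both regions can then be controlled from $O((n\log n)^{2/3})$ nodes. By Lemma 1, the same counts hold for the scalar inputs of (5), for almost all parameters.

## 5 Concluding remarks

On any connected union of lattice squares, the minimal number of control nodes equals the number of closed diagonal billiard orbits, up to an error $O(k\Theta(N))$. The greatest common divisor in the formula for rectangles is an instance of this orbit count. For refinements of a fixed shape with a sufficiently large common divisor, the eigenvalue multiplicity bound is attained exactly.

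We do not know whether the error term is optimal. Its exponent is that of Jarník's (1926) bound for lattice points on a convex curve, and Proposition 1 likewise uses the curvature of the level sets of $h$. On rectangles, arithmetic gives a bounded error (Li et al., 2023), and it is natural to ask whether the error is always bounded in terms of $k$ alone. Our estimate gives no improvement for staircase approximations of curved boundaries, whose number of corners is of order $\sqrt N$. It also says nothing about the control energy or about the nonlinear model.
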